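# The Reach of Gap Reductions in Sampling Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling lower bounds for approximation are usually derived from a *gap problem*: telling apart classes of inputs whose function values are far from each other. Bar-Yossef replaced the customary two classes by many. We measure how much either kind of reduction can prove, for adaptive randomized algorithms and functions from $\mathcal X^n$, with $\mathcal X$ finite, to a metric space. Let $q$ be the query complexity of the hardest binary problem with gap 1, and let $M=q\log(2n|\mathcal X|)$.

For every integer $k\ge2$ we construct total functions on bit strings whose approximation within error $k$ takes $\tilde\Omega(q^{1+1/(k-1)})$ queries, although their multi-way gap problems take only $\tilde O(q)$. Thus both kinds of reduction can be polynomially weak, even with a constant slack in the error.

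Conversely, for fixed $k\ge3$, every function can be approximated within error $k$ using $O(qM^{1/\lfloor (k-1)/2\rfloor})$ queries, whatever its range. For fixed $k\ge 2$ and functions with at most $2^{M^{1/(k-1)}}$ values, $O(qM^{1/(k-1)})$ queries suffice. This matches our construction up to logarithmic factors.

Finally, multi-way gap problems are harder than binary ones by at most a factor $O(\log M)$, and this is tight for partial functions.

## 1 Introduction

A sampling algorithm reads a few symbols of a long input $\mathbf x$ and returns a value close to $f(\mathbf x)$. To show that many symbols must be read, one normally isolates a decision problem that any accurate algorithm would solve. In this paper we ask how much of the difficulty of approximation survives that step.

**Motivation** A binary gap problem consists of two sets of inputs whose images under $f$ are far apart. Bar-Yossef [Bar03] observed that the difficulty of some functions comes from the number of inputs with distant values, rather than from any one pair. He reduced from the problem of identifying one among many such inputs, and analyzed it with the Jensen-Shannon divergence.

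No improvement of that analysis can prove a general query lower bound larger than the complexity of the gap problem itself. So two questions determine how far the approach can go. Is some gap problem always nearly as hard as approximation? And how much harder can a multi-way problem be than all the binary ones?

For the first question, constant factors in the error should not matter. We therefore fix the gap at 1 and allow the approximation an error $k$, which may be a large constant.

**Summary of contributions** Let $q$ and $M$ be as in the abstract, and let $k$ be a fixed integer.

Our main example answers the first question negatively (Theorem 4.1). It is a total function on $\{0,1\}^n$, where $n=2^{O(\log^2N)}$. Approximating it within error $k$ takes $N/4$ queries, while all its gap problems take $\tilde O(N^{1-1/k})$. A polynomial separation also holds for statistical distance, the error measure of the election problem in [Bar03] (Theorem 4.5).

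We then bound the loss (Theorem 5.1). For $k\ge3$, error $k$ is always achievable with $O(qM^{1/\lfloor(k-1)/2\rfloor})$ queries. The size and dimension of the range play no role. Consequently, when $\log(n|\mathcal X|)=q^{o(1)}$, the worst possible complexity of approximation is
$$q^{1+\Theta(1/k)}.$$
For $k\geq 2$ and functions with at most $2^{M^{1/(k-1)}}$ values, the exponent is exactly $1+1/(k-1)$. For errors below 2, no bound polynomial in $M$ holds.

For the second question, every multi-way gap problem takes $O(q\log M)$ queries, and some partial functions require this many (Theorems 6.1 and 6.2). If each class is a single input, as in [Bar03], the bound becomes $O(q)$ whenever $q\ge(\log(n|\mathcal X|))^{\Omega(1)}$. In that regime, the multi-way reduction may be easier to analyze, but some binary reduction is as strong up to a constant.

For unrestricted ranges, we do not determine the constant in $\Theta(1/k)$, or whether the loss is polynomial for errors in $[2,3)$. Our examples are not symmetric functions, and we claim no separation for that class.

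**Methodology** With a promise on the input, a separation is simple: hide a single 1 in an array indexed by the vertices of an expander. Of two nonadjacent vertex sets, one is small enough to scan. For a total function this fails, since it is hard to check that the 1 is present. We therefore encode the array so that its validity can be tested and each entry can be read cheaply, while finding the 1 still takes linearly many queries.

For the converse we maintain a list of candidate values. Either a small sublist covers nearly all inputs at a slightly larger radius, or the algorithm for one gap problem reveals much information about the right candidate. The proof takes a union bound over subcubes, which are far fewer than decision trees.

**Related work** Our starting points are [Bar03] and the two-input bounds of [BKS01]. In statistics, Le Cam [LeC73] and Birgé [Bir83] build estimators from tests at a cost that depends on metric entropy. Polyanskiy and Wu [PW19] prove tightness of testing bounds for certain real functionals, and Chen *et al.* [CFH+24] unify lower bound methods for interactive problems. We know of no earlier relation between approximation and gap problems for decision trees that is independent of the range, and of no earlier polynomial separation for every constant error.

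Several ingredients are borrowed. The encoding follows the idea of zero-knowledge PCPs [KPT97, IW14, GOS24], though we use no theorem about them. It combines polynomial secret sharing [Sha79, BGW88], self-correction along lines [GLR+91], and a lemma of Aaronson and Wigderson [AW09], which we reprove. The truncation in Lemma 5.2 comes from soft covering [HV93]. The greedy step in Theorem 6.1 resembles an argument from exact learning [Heg95].

Sections 2 and 3 give the tools and the model. Section 4 contains the separations and Section 5 their converse. Section 6 compares multi-way and binary problems.

## 2 Preliminaries

### 2.1 Notations and conventions

Logarithms are binary. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors. In a metric space $(\mathcal Y,d)$, we write $d(y,\mathcal P)$ for the distance from $y$ to a finite set $\mathcal P$. We use $H$, $H_2$ and $I$ for entropy, binary entropy and mutual information. Statistical distance is half the $L_1$ distance.

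### 2.2 Two known tools

The first tool is the existence of PCPs of proximity.

**Theorem 2.1 ([Din07]; see also [BGH+06]).** *There is a constant $\kappa>0$ such that every satisfiable Boolean circuit $\Phi$ has a randomized verifier with the following properties. It reads $O(1)$ bits of an assignment and of a proof of length polynomial in the size of $\Phi$. Each satisfying assignment has a proof that is always accepted. An assignment at relative Hamming distance $\delta$ from the satisfying ones is rejected with probability at least $\kappa\delta$, for every proof.*

The second is median elimination.

**Theorem 2.2 ([EMM06]).** *Given $t$ coins of unknown biases and $0<\delta\le1/2$, one can use $O(t\log(1/\delta))$ tosses to select, with probability at least $1-\delta$, a coin whose bias is within $1/4$ of the largest.*

### 2.3 Expanding graphs

The following facts are proved in Appendix A.

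**Proposition 2.3.** *For every $k\ge1$ and all large $N$, there is a graph on $N$ vertices in which every ball of radius $k$ has at most $N/4$ vertices, and every two disjoint sets of $s=O(N^{1-1/k}\log N)$ vertices are joined by an edge.*

**Proposition 2.4.** *Suppose that a family of disjoint finite sets cannot be split into two subfamilies that each cover at least $s$ elements. Then fewer than $3s$ elements are covered by sets other than the largest.*

## 3 The sampling model

Let $\mathcal X$ be finite with $|\mathcal X|\ge2$. Let $f:\mathcal D\to\mathcal Y$, where $\mathcal D\subseteq\mathcal X^n$ and $(\mathcal Y,d)$ is a metric space. The function is *total* if $\mathcal D=\mathcal X^n$.

An algorithm is a distribution over decision trees, that is, a public-coin protocol in the terminology of [Bar03]. Its cost is the worst-case number of queries. Unless stated otherwise, it must succeed with probability at least $2/3$ on every input. We write $R_k(f)$ for the least cost of finding $y\in\mathcal Y$ with $d(y,f(\mathbf x))\le k$.

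**Definition 3.1.** A *gap problem with gap $\gamma$* is a family of classes $\mathcal A_1,\dots,\mathcal A_\ell\subseteq\mathcal D$ such that inputs in different classes have values at distance more than $\gamma$. Given an input in their union, the task is to name its class. The problem is *binary* if $\ell=2$. The gap is 1 unless specified.

Let $G(f)$ and $G^*(f)$ be the largest complexities of binary and of arbitrary gap problems, respectively. The usual reduction gives
$$G(f)\le G^*(f)\le R_{1/2}(f).$$
For $\epsilon\geq 1$, inputs whose closed $\epsilon$-approximation sets are pairwise disjoint, as in [Bar03], form a gap problem with singleton classes.

Throughout, $q\ge1$ is an integer upper bound on $G(f)$, and $M=q\log(2n|\mathcal X|)$.

**Subcubes** A subcube of codimension $s$ is obtained by fixing $s$ coordinates. The leaves of a tree of depth $s$ are subcubes of codimension at most $s$. The number of such subcubes is at most
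$$(1+n|\mathcal X|)^s\le 2^{sM/q}.\tag{1}$$

**Minimax** We use Yao's principle [Yao77]. A finite task can be solved with $s$ queries and error $\delta$ if and only if, for every input distribution, some tree of depth $s$ has error at most $\delta$.

## 4 Functions whose gap problems are all easy

**Theorem 4.1 (Main theorem).** *Fix an integer $k\ge1$. For every large power of two $N$, there is a total function $f$ on $\{0,1\}^n$, with $n=2^{O(\log^2N)}$ and $O(N)$ values, such that*
$$G^*(f)=O(N^{1-1/k}\log^4N)\qquad\text{and}\qquad R_k(f)\geq N/4.$$
*The metric is integer-valued, so the lower bound holds for every error less than $k+1$.*

For $k\ge2$ this gives $R_k(f)=\tilde\Omega(G^*(f)^{1+1/(k-1)})$. For $k=1$, both $G^*(f)$ and $\log n$ are polylogarithmic in $R_1(f)$.

### 4.1 Hiding a point

**Lemma 4.2.** *For large $m$ and $N=2^m$, there are $n=2^{O(m^2)}$, a threshold $\rho_0=\Omega(1/m^2)$, and an $O(1)$-query test on $\{0,1\}^n$ with the following properties. Let $\rho(\mathbf x)$ be its rejection probability. Every $\mathbf x$ with $\rho(\mathbf x)<\rho_0$ determines a point $y(\mathbf x)\in\{0,1\}^m$, and:*

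1. *For every $z$, an $O(m^2)$-query algorithm decides whether $y(\mathbf x)=z$ on all such inputs.*
2. *There is a distribution on inputs with $\rho(\mathbf x)=0$ under which every tree of depth $N/4$ that outputs at most $N/4$ points misses $y(\mathbf x)$ with probability at least $1/2$.*

*Proof.* Let $\mathbb F$ be a field of prime order $p\in[10N,20N]$. The letter $z$ always ranges over $\{0,1\}^m\subseteq\mathbb F^m$. A polynomial in $a\in\mathbb F^m$ is *multiquadratic* if it has degree at most 2 in each variable.

**The input.** It contains a table $T:\mathbb F^m\to\mathbb F$, a table $E:\mathbb F^m\times\mathbb F^*\to\mathbb F^2$, and proofs described below. A field element occupies $\lceil\log p\rceil$ bits, read modulo $p$.

*Row $a$* is the word consisting of $p-1$ copies of $T(a)$ followed by $(E(a,c))_{c\ne0}$. The copies are virtual: all are read from the same place. A word of this length is *valid* if it consists of $p-1$ copies of $w(0)$ followed by $(w(c),v(c))_{c\ne0}$, for polynomials $w,v$ of degrees at most $N$ and $2N$.

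For $c\ne0$, *column $c$* is the word $(E(a,c))_a$. It is *valid* if it equals $(\alpha(a),\beta(a))_a$ for multiquadratic $\alpha,\beta$ satisfying
$$\alpha(z)^2-\alpha(z)=c\,\beta(z)\quad\text{for all }z,\qquad\quad\sum_z\alpha(z)=1.\tag{2}$$

Both kinds of validity are checked by circuits of size $p^{O(m)}$. For every row and column, the input contains a proof as in Theorem 2.1. Hence $n=2^{O(m^2)}$. The test tosses a fair coin and runs the verifier of a uniformly random row or column accordingly.

The next two claims complete the proof.

**Claim 4.3.** *For a suitable $\rho_0=\Omega(1/m^2)$, one can define $y(\mathbf x)$ so that Part 1 holds.*

*Proof.* Put $h=2m+1$. Let $(w_a,v_a)$ describe a valid word nearest to row $a$ in bit distance. Define $(\alpha_c,\beta_c)$ likewise for column $c$. By Theorem 2.1, the average fraction of field elements changed, over rows or over columns, is $O(m\rho(\mathbf x))$. We can therefore choose $\rho_0=\Omega(1/m^2)$ so that $\rho(\mathbf x)<\rho_0$ implies
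$$\Pr_a[T(a)\ne w_a(0)]\le\frac1{1000h},\qquad
\Pr_{a,c}[(w_a(c),v_a(c))\ne(\alpha_c(a),\beta_c(a))]\le\frac1{1000h}.\tag{3}$$
Call $c$ *good* if the second event has probability at most $1/(100h)$ over $a$. At least $0.9(p-1)$ columns are good.

By interpolation, there are $\theta_1,\dots,\theta_h\in\mathbb F$ such that $\alpha(z)=\sum_{i=1}^h\theta_i\alpha(z+ie)$ for every multiquadratic $\alpha$ and every $e\in\mathbb F^m$. Fix $z$, choose $e$ uniformly, and set
$$(w^e,v^e)=\sum_{i=1}^h\theta_i\,(w_{z+ie},v_{z+ie}).$$
Each point $z+ie$ is uniform. So for each good $c$, the equality
$$(w^e(c),v^e(c))=(\alpha_c(z),\beta_c(z))\tag{4}$$
holds with probability at least $0.99$.

Call $e$ *typical* if (4) holds for at least nine tenths of the good columns. By Markov's inequality, $e$ is typical with probability at least $0.9$. The polynomials of two typical directions agree at $0.72(p-1)>2N$ points or more. Thus all typical directions give the same pair, which we call $(w_z^*,v_z^*)$. For each good $c$, some typical direction satisfies (4). It follows that
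$$(w_z^*(c),v_z^*(c))=(\alpha_c(z),\beta_c(z))\quad\text{for every $z$ and every good $c$.}$$

By (2), the polynomials $(w_z^*)^2-w_z^*-cv_z^*$ and $\sum_zw_z^*-1$ vanish at all good $c$. Their degrees are at most $2N+1$, so they vanish identically. Setting $c=0$, the values $w_z^*(0)$ lie in $\{0,1\}$ and sum to 1. Since $p>N$, exactly one of them is 1. Its index is $y(\mathbf x)$.

To decide whether $y(\mathbf x)=z$, compute $\sum_i\theta_iT(z+ie)$ for a random $e$. This reads $O(m^2)$ bits. By (3), the result is $w_z^*(0)$ with probability at least $0.9-0.001$. $\square$

**Claim 4.4.** *Part 2 holds.*

*Proof.* For $y\in\{0,1\}^m$, let $\Omega_y$ be the set of pairs of polynomials $W(a,c),V(a,c)$ that are multiquadratic in $a$, have degrees at most $N$ and $2N$ in $c$, and satisfy the identities
$$W(z,0)=\mathbf 1[z=y],\qquad W(z,c)^2-W(z,c)=cV(z,c),\qquad\sum_zW(z,c)=1.$$
Let $L_z$ be the multilinear polynomial that is the indicator of $z$ on $\{0,1\}^m$. Then $(L_y,0)\in\Omega_y$, so $\Omega_y$ is nonempty.

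Choose $y$ uniformly and $(W,V)$ uniformly from $\Omega_y$. Set $T(a)=W(a,0)$ and $E=(W,V)$. Use canonical bit representations, and give each row and column its lexicographically first always-accepted proof. The resulting input has $\rho(\mathbf x)=0$. Also $w_z^*=W(z,\cdot)$, so $y(\mathbf x)=y$.

Every input bit is determined by one row or one column. We may thus let each query return a whole row or column.

Consider a node $\nu$ of the tree. Let $\mathcal R_\nu$ and $\mathcal C_\nu$ be the rows and columns queried on the way to it. Choose $\mathcal Z_\nu\subseteq\{0,1\}^m$ to index a basis of the span of the vectors $(L_z(a))_{a\in\mathcal R_\nu}$. A further query preserves independence and raises the rank by at most one. So we can arrange that these sets grow along each path, that siblings have the same set, and that $|\mathcal Z_\nu|\le N/4$.

For $z\notin\mathcal Z_\nu$, some polynomial $L_z-\sum_{z'\in\mathcal Z_\nu}b_{z'}L_{z'}$ vanishes on $\mathcal R_\nu$. Multiply it by $L_z$. The product $D_z$ is multiquadratic, vanishes on $\mathcal R_\nu$, and is the indicator of $z$ on $\{0,1\}^m$. (This is the step from [AW09].)

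Take distinct $y,y'\notin\mathcal Z_\nu$, and let $g(c)=\prod_{c'\in\mathcal C_\nu}(1-c/c')$. Map $(W,V)\in\Omega_y$ to
$$W'=W+g(c)\big(D_{y'}(a)-D_y(a)\big),$$
$$V'=V+\sum_{z\in\{y,y'\}}D_z(a)\left(\frac{W'(z,c)^2-W'(z,c)}{c}-V(z,c)\right).$$
Since $g(0)=1$, we have $W'(z,0)=\mathbf 1[z=y']$. Hence the division is exact, and $(W',V')\in\Omega_{y'}$. Exchanging $y$ and $y'$ inverts the map. It preserves the queried rows because $D_y,D_{y'}$ vanish there, and the queried columns because $g$ vanishes there.

The probability of reaching $\nu$ given $y$ is therefore the same for all $y\notin\mathcal Z_\nu$. Call it $\pi(\nu)$. Taking $y$ outside the set shared by the children of $\nu$ shows that their values of $\pi$ sum to $\pi(\nu)$. So $\pi$ is a probability distribution on the leaves.

At each leaf $\nu$, at least $N/2$ points lie neither in $\mathcal Z_\nu$ nor in the output. The probability of a miss is thus at least $\sum_\nu\pi(\nu)/2=1/2$. This proves the claim and Lemma 4.2. $\square$

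### 4.2 Proof of the main theorem

Place the graph of Proposition 2.3 on $\{0,1\}^m$. Form a new graph whose vertices are the pairs $(y,i)$ with $0\le i\le k$, together with a vertex $\bot$. Join distinct pairs $(y,i)$ and $(y',i')$ if $|i-i'|\le1$ and $y,y'$ are equal or adjacent. Join $\bot$ to every $(y,k)$. We call $i$ the *level* of $(y,i)$, and give $\bot$ level $k+1$.

Let $\mathcal Y$ carry the shortest-path metric of this graph, and define
$$f(\mathbf x)=\begin{cases}\big(y(\mathbf x),\ \lfloor(k+1)\rho(\mathbf x)/\rho_0\rfloor\big)&\text{if }\rho(\mathbf x)<\rho_0,\\ \bot&\text{otherwise.}\end{cases}$$

**Approximation is hard.** A path of length at most $k$ from level 0 avoids $\bot$, so it projects to a walk in the original graph. Any output is therefore within distance $k$ of at most $N/4$ vertices of level 0. Part 2 of Lemma 4.2 gives the lower bound.

**Gap problems are easy.** Fix classes $\mathcal A_1,\dots,\mathcal A_\ell$. With $O(k^2m^4)$ runs of the test, estimate $(k+1)\rho(\mathbf x)/\rho_0$ to within less than $1/2$. With probability at least $0.9$, this yields $i\in\{0,\dots,k\}$ such that $f(\mathbf x)$ has level $i$ or $i+1$.

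Suppose that $i=k$ and some class takes the value $\bot$. Then no other class takes a value on these two levels, and we output that class.

Otherwise $f(\mathbf x)\ne\bot$. Let $\mathcal V_j$ be the set of first coordinates of the values that $\mathcal A_j$ takes on levels $i$ and $i+1$. These sets are pairwise disjoint and nonadjacent. By Propositions 2.3 and 2.4, all but the largest together contain $O(N^{1-1/k}m)$ points.

For each of these points $z$, decide whether $y(\mathbf x)=z$ by a majority of $O(m)$ runs. All decisions are correct with probability at least $0.9$. Output the class of the point found, or the class of the largest $\mathcal V_j$ if none is found. The total cost is $O(N^{1-1/k}m^4)$. $\square$

### 4.3 Statistical distance

**Theorem 4.5.** *Fix $0<\gamma<1$. For every large power of two $N$, there is a total function from $\{0,1\}^n$, $n=2^{O(\log^2N)}$, to distributions on $2\log N$ points, with the following properties. Approximating it within statistical distance $1/8$ takes at least $N/4$ queries. Every gap problem with gap $\gamma$ takes $\tilde O(N^{1-\gamma^2/8})$ queries.*

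*Proof.* Let $\mu_y$ be uniform on $\{(i,y_i):i\in[m]\}$, and let $\mu$ be uniform on $[m]\times\{0,1\}$. The distance between $\mu_y$ and $\mu_{y'}$ is the relative Hamming distance between $y$ and $y'$. Put
$$\theta(\mathbf x)=\max\{0,1-\rho(\mathbf x)/\rho_0\},\qquad f(\mathbf x)=\theta(\mathbf x)\mu_{y(\mathbf x)}+(1-\theta(\mathbf x))\mu,$$
omitting the first term when $\theta(\mathbf x)=0$.

The points $y$ with $\mu_y$ within $1/8$ of a given output lie in a Hamming ball of radius $m/4$. There are at most $e^{-m/8}N\le N/4$ of them, so Lemma 4.2 gives the lower bound.

For a gap problem, estimate $\theta(\mathbf x)$ within $\gamma/8$ and discard all inputs inconsistent with the estimate. If a remaining input has $\theta=0$, all remaining values are within $\gamma/4$ of $\mu$, and only one class remains.

Otherwise, remaining inputs from different classes have points $y$ at Hamming distance more than $\gamma m/2$. Of two subsets of the cube at that distance, one has density at most $e^{-\gamma^2m/8}$. This follows from the bounded differences inequality, applied to the distance from one of the sets. Now apply Proposition 2.4 and scan as in Section 4.2. $\square$

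### 4.4 Dependence on the input length

The next example shows that the factor $\log n$ in $M$ is needed, at least for partial functions.

**Proposition 4.6.** *Fix $k\ge2$, and take $N,s$ as in Proposition 2.3. For every integer $1\le b\le s$, there is a partial function on bit strings with $N$ values, $G(f)\le q=\lceil s/b\rceil$, and*
$$R_k(f)\ge qM^{1/(k-1)}/\log^{O(1)}N.$$

*Proof.* Use the graph metric truncated at $k+1$. The input for a vertex $y$ has one bit for each set of at most $b$ vertices, indicating whether that set contains $y$. Its function value is $y$.

One side of a binary gap problem has fewer than $s$ vertices, so $q$ queries suffice. A tree of depth at most $N/(4b)$ sees only zeros for at least $3N/4$ vertices, and its answer is then acceptable for at most $N/4$ of them. So
$$R_k(f)\ge N/(4b)\ge qN/(8s).$$
Finally, $n\le(N+1)^b$ gives $M=O(s\log N)=O(N^{1-1/k}\log^2N)$. $\square$

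## 5 Reduction from approximation to gap problems

**Theorem 5.1.** *Let $f$ be a partial or total function from $\mathcal X^n$ to a metric space, with $G(f)\le q$.*

1. *For every integer $k\ge3$,*
$$R_k(f)=O\Big(k^4q\,\big(M^{1/\lfloor(k-1)/2\rfloor}+\log M\big)\Big).$$
2. *If $f$ takes $N$ values, then for every integer $k\ge2$,*
$$R_k(f)=O\big(q\log N+k^2qM^{1/(k-1)}\big).$$

In particular, error $O(\log M)$ is always achievable with $q\log^{O(1)}M$ queries.

We shorten a list of candidates in two ways, each of which increases the error by 1. Lemma 5.3 takes roughly a $t$-th root of the list size, until the size is about $M$. Lemma 5.4 divides the size by $t$. We begin with the dichotomy behind the first step.

**Lemma 5.2.** *Let $0<\eta\le1/4$ and $g\ge1$. Let $X\sim\lambda$ be a random input, and let $Z\in\mathcal Y$ be a function of $X$ with $d(f(X),Z)\le r$. Then at least one of the following holds.*

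*(a) There is a set $\mathcal Q$ of $O(gM\eta^{-2}\log(1/\eta))$ values of $Z$ with $\Pr[d(f(X),\mathcal Q)>r+1]\le\eta$.*

*(b) There is a tree of depth $O(q\log(1/\eta))$ whose leaf $\Lambda$ on input $X$ satisfies $I(Z;\Lambda)\ge\frac\eta2\log g-1$.*

*Proof.* Choose $q'=O(q\log(1/\eta))$ so that every binary gap problem can be solved with $q'$ queries and error $\eta/8$. Let $\lambda_z$ be the law of $X$ given $Z=z$. For a subcube $C$ of codimension at most $q'$, define
$$w_z(C)=\lambda_z(C)\cdot\mathbf 1[\lambda_z(C)\le g\lambda(C)],\qquad w(C)=\mathrm E[w_Z(C)]\le\lambda(C).$$

Draw $s=\lceil32gq'M/(q\eta^2)\rceil$ independent copies $z_1,\dots,z_s$ of $Z$. If $\lambda(C)>0$, the variables $w_{z_i}(C)/(g\lambda(C))$ lie in $[0,1]$ and have mean at most $1/g$. The Chernoff bound for the lower tail gives
$$\Pr\Big[\frac1s\sum_iw_{z_i}(C)<w(C)-\frac\eta4\lambda(C)\Big]\le e^{-s\eta^2/(32g)}<2^{-q'M/q}.$$
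By (1), we can fix $z_1,\dots,z_s$ so that the mixture $\mu=\frac1s\sum_i\lambda_{z_i}$ satisfies
$$\mu(C)\ge w(C)-\tfrac\eta4\lambda(C)\quad\text{for all such }C.\tag{5}$$

Let $\mathcal Q=\{z_1,\dots,z_s\}$, and suppose that (a) fails. The sets
$$\mathcal A=\{\mathbf x:d(f(\mathbf x),\mathcal Q)\le r\},\qquad\mathcal B=\{\mathbf x:d(f(\mathbf x),\mathcal Q)>r+1\}$$
form a gap problem, with $\mu(\mathcal A)=1$ and $\lambda(\mathcal B)>\eta$.

Its algorithm answers "$\mathcal B$" with probability at least $7\eta/8$ under $\lambda$, and at most $\eta/8$ under $\mu$. Fixing the coins gives a tree whose set $\mathcal L$ of leaves labeled "$\mathcal B$" satisfies $\sum_{C\in\mathcal L}(\lambda(C)-\mu(C))\ge3\eta/4$. The tree depends on $\mathcal Q$, but (5) covers all subcubes. Hence
$$\sum_{C\in\mathcal L}(\lambda(C)-w(C))\ge\eta/2.$$

Now $\lambda(C)-w(C)$ is the probability that $X\in C$ and $\lambda_Z(C)>g\lambda(C)$. So the variable $\log(\lambda_Z(\Lambda)/\lambda(\Lambda))$ exceeds $\log g$ with probability at least $\eta/2$. Its mean is $I(Z;\Lambda)$. Its negative part has mean at most $\max_{0<u\le1}u\log(1/u)<1$. This proves (b). $\square$

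**Lemma 5.3 (Compressing a list).** *Let $\mathcal P\subseteq\mathcal Y$ be finite, $r\geq 0$, $t\ge1$ and $0<\eta\le1/4$. Some algorithm of cost $O(tq\eta^{-2}\log(1/\eta))$ outputs $\mathcal Q\subseteq\mathcal P$ with*
$$\log|\mathcal Q|\le\frac{\log|\mathcal P|}t+\log M+O(1/\eta).$$
*On every input with $d(f(\mathbf x),\mathcal P)\le r$, it achieves $d(f(\mathbf x),\mathcal Q)\le r+1$ with probability at least $1-2\eta$.*

*Proof.* By minimax, fix a distribution on these inputs. Let $Z$ be the first point of $\mathcal P$ within distance $r$ of $f(X)$. Set $\log g=(\log|\mathcal P|)/t+4/\eta$.

Apply Lemma 5.2 repeatedly to the distribution conditioned on the answers so far. If (a) holds, output $\mathcal Q$, which has the required size. Otherwise run the tree from (b), and call this a round.

Conditioned on any history that leads to it, a round gives at least $\frac\eta2\log g-1\geq\frac\eta4\log g$ bits of information about $Z$. By the chain rule, the expected number of rounds is at most
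$$\frac{H(Z)}{(\eta/4)\log g}\le\frac{4t}\eta.$$
Stopping after $\lceil4t/\eta^2\rceil$ rounds adds at most $\eta$ to the error in (a). $\square$

**Lemma 5.4 (Selecting from a list).** *Let $\mathcal P\subseteq\mathcal Y$ be finite, $r\geq0$, and let $b\ge1$ be an integer. On inputs with $d(f(\mathbf x),\mathcal P)\le r$, one can find a point within distance $r+b$ of $f(\mathbf x)$ with probability at least $0.9$, at cost $O(b^2q|\mathcal P|^{1/b})$.*

*Proof.* Split $\mathcal P$ as evenly as possible into at most $t=\lceil|\mathcal P|^{1/b}\rceil$ parts. For each part $\mathcal P_j$, take a $q$-query algorithm that accepts if $d(f(\mathbf x),\mathcal P_j)\le r$ and rejects if this distance exceeds $r+1$.

Some part is accepted with probability at least $2/3$. Theorem 2.2, with $\delta=1/(10b)$, selects a part accepted with probability more than $1/3$. That part is within distance $r+1$ of $f(\mathbf x)$. Continue with it and with radius $r+1$, keeping $t$ fixed. After $b$ steps, one point remains. $\square$

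*Proof of Theorem 5.1.* For Part 2, apply Lemma 5.3 to $\mathcal P=f(\mathcal D)$ with $r=0$, $t=\max\{1,\log N\}$ and $\eta=1/20$. This leaves $O(M)$ candidates at radius 1. Finish with Lemma 5.4 and $b=k-1$.

For Part 1, let $\mathcal P_0$ be a maximal set of values of $f$ with pairwise distances more than 1. Every value is within distance 1 of $\mathcal P_0$. We first bound its size.

Pick one input for each point of $\mathcal P_0$. Every two-coloring of these inputs is a gap problem, so some tree of depth $q$ agrees with it on at least two thirds of them. A fixed tree does so for at most an $e^{-|\mathcal P_0|/18}$ fraction of the colorings. There are at most $(n+2)^{2|\mathcal X|^q}$ trees. Therefore $|\mathcal P_0|\le36|\mathcal X|^q\ln(n+2)$, and $\log|\mathcal P_0|=O(M)$.

Set
$$a=\lfloor(k-1)/2\rfloor,\qquad\eta=1/(20a),\qquad t=(\log|\mathcal P_0|)^{1/a}+\log M+1.$$
Apply Lemma 5.3 $a$ times, at total cost $O(k^4qt)$. With probability at least $0.9$, the final list $\mathcal P_a$ is within distance $1+a$ of $f(\mathbf x)$. Its size satisfies
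$$\log|\mathcal P_a|\le\frac{\log|\mathcal P_0|}{t^a}+\frac t{t-1}\big(\log M+O(a)\big)=\log M+O(a).$$
Thus $|\mathcal P_a|^{1/a}=O(M^{1/a})$. Lemma 5.4 with $b=a$ gives error $1+2a\le k$. The overall success probability is at least $0.8$. $\square$

## 6 Multi-way versus binary gap problems

**Theorem 6.1.** *If $G(f)\le q$, then $G^*(f)=O(q\log M)$. A gap problem whose classes are single inputs takes only*
$$O\left(q\Big(1+\frac{\log\log(2n|\mathcal X|)}{\log2q}\Big)\right)$$
*queries.*

*Proof.* Fix a gap problem and a distribution $\lambda$ on its inputs. Let $q'=O(q)$ queries suffice for error $0.01$ on binary problems.

**Finding a short list.** For a subcube $C$ of codimension at most $q'$ with $\lambda(C)>0$, let $p_C(j)$ be the conditional probability of class $j$. Call $j$ *light in $C$* if $p_C(j)\le\tau$. Give the classes independent random signs $\sigma_j$. The squares of the light probabilities sum to at most $\tau$, so Hoeffding's inequality gives
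$$\Pr\Big[\Big|\sum_{j\text{ light in }C}\sigma_jp_C(j)\Big|>0.02\Big]\le2e^{-0.0002/\tau}.$$
By (1), for a suitable $\tau=\Theta(1/M)$ we can fix signs for which this event fails for every $C$.

Computing the sign of the input's class is a binary gap problem. Take a tree of depth $q'$ that solves it with error at most $0.01$ under $\lambda$. In a leaf where light classes have conditional mass $u$, either answer errs with probability at least $(u-0.02)/2$. So the true class is light in its leaf with probability at most $0.04$. The other classes form a list of size at most $1/\tau=O(M)$.

**Arbitrary classes.** Assign the listed classes binary codewords of length $O(\log M)$ and relative distance at least $1/4$. Each coordinate is a binary gap problem. Solve each with error $0.01$, and decode to the nearest codeword. If the true class is listed, Markov's inequality bounds the decoding error by $0.08$.

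**Single inputs.** Condition $\lambda$ on the leaf and on the input being listed. The resulting distribution has entropy $O(\log M)$. Update it after each further query, and output an input once its probability reaches $0.9$.

Until then, the support splits into sets $\mathcal A,\mathcal B$ of mass at least $0.1$ each. Let $\mathbf u$ consist of the most likely symbol in each coordinate. Run on $\mathbf u$ the $q$-query algorithm for $(\mathcal A,\mathcal B)$. By symmetry, assume it answers "$\mathcal A$" with probability at least $1/2$.

For each $\mathbf x\in\mathcal B$, this run must query a coordinate where $\mathbf x$ differs from $\mathbf u$ with probability at least $1/6$. Averaging, some coordinate $i$ has $\Pr[X_i\ne u_i]\ge1/(60q)$. Since $u_i$ is the most likely symbol,
$$H(X_i)\ge H_2\Big(\frac1{60q}\Big)\ge\frac{\log60q}{60q}.$$
Query this coordinate. By the chain rule, the expected number of such queries is $O(q\log M/\log2q)$. Stop at ten times that bound. The total error is at most $0.04+0.1+0.1<1/3$. $\square$

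**Theorem 6.2.** *For all $q\ge1$ and all $n\ge q^2$ exceeding an absolute constant, there is a partial function on $\{0,1\}^n$ with $G(f)\le q$ and $G^*(f)=\Omega(q\log(q\log n))$.*

*Proof.* Set
$$\ell=\lfloor(q\log n)/10\rfloor,\qquad j=\lfloor(\log\ell)/2\rfloor,\qquad s=\lfloor j\ell/(8\log n)\rfloor.$$
Since $\ell\le n$, we have $s\le\ell/2$. Choose independent uniform vectors $(u_i,v_i)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$ for $i\in[n]$. We need two properties.

1. Every vector of $\mathbb F_2^{2\ell}$ is a sum of $q$ of the chosen vectors.
2. Every $s$ of the vectors $v_i$ have rank greater than $s-j$.

The sums over distinct $q$-subsets are uniform and pairwise independent, and there are $\binom nq\ge n^{q/2}\ge2^{5\ell}$ of them. By Chebyshev's inequality, a given vector is missed with probability at most $2^{-3\ell}$. So the first property fails with probability at most $2^{-\ell}$.

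If the second fails, then among some $s$ vectors, $j$ lie in the span of their predecessors. This has probability at most $n^s2^s2^{-j(\ell-s)}\le2^{-j\ell/4}$. We can thus fix vectors with both properties.

For $y\in[\ell]$ and $w\in\mathbb F_2^\ell$, define an input by
$$\mathbf x_i=u_i(y)+\langle v_i,w\rangle,$$
and give it the value $y$. Distinct values are at distance 2. For any $\mathcal S\subseteq[\ell]$, the first property writes $(\mathbf 1_{\mathcal S},0)$ as a sum of $q$ chosen vectors. The corresponding input bits sum to $\mathbf 1[y\in\mathcal S]$. Hence $f$ is well defined and $G(f)\le q$.

Computing $y$ is a multi-way gap problem. Take $y,w$ uniform, and consider a tree that reads $s$ distinct bits on every path. By the second property, each leaf has probability at most $2^{j-s}$ given $y$. There are at most $2^s$ leaves, so the tree succeeds with probability at most $2^j/\ell\le\ell^{-1/2}$. Therefore $G^*(f)>s=\Omega(q\log(q\log n))$. $\square$

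## A Some proofs

### A.1 Proof of Proposition 2.3

Let $\Delta=\lfloor((N/4)^{1/k}-1)/2\rfloor$. Choose $\Delta$ independent uniform permutations of the vertices, and join each vertex to its images. All degrees are at most $2\Delta$, so a ball of radius $k$ has at most $(2\Delta+1)^k\le N/4$ vertices.

Let $s=\lceil3N\ln N/\Delta\rceil$. One permutation maps a given $s$-set entirely outside another with probability at most $(1-s/N)^s$. So the probability that some two disjoint $s$-sets have no edge between them is at most $N^{2s}e^{-\Delta s^2/N}<1$. $\square$

### A.2 Proof of Proposition 2.4

If the largest set has at least $s$ elements, the others together have fewer than $s$. Otherwise every set has fewer than $s$ elements. If their union had at least $3s$ elements, we could add sets one at a time until between $s$ and $2s$ elements were covered. The remaining sets would cover at least $s$ elements, contrary to the assumption. $\square$
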